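\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trim}{\texttt{trim-greedy}}

\title{A Short Proof of the Bicriteria Guarantee for\\ Submodular Cover with Partition Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Submodular Cover with Partition Constraints (SCP), a set must reach a target value while each group of the ground set stays within its share of a common budget. Chen, Chen and Crawford proved that nonmonotone SCP has a fast $(O(1/\epsilon),1/e-\epsilon)$-bicriteria approximation algorithm. We give a short, self-contained proof. We run random greedy without enforcing the quotas, and discard a selected element if the random index that chose it recurs at least $b$ more times. A union bound shows that this loses at most a $1/b!$ fraction of the expected value. The proof uses no blocks, sampling lemma, continuous relaxation or algorithm for unconstrained maximization. It also lowers the budget factor to $O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ and needs fewer queries. For completeness, we include brief proofs of the companion guarantees for monotone objectives.
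\end{abstract}

\section{Introduction}

Many selection tasks in machine learning, such as summarizing a video or choosing training data, have objectives with diminishing returns. Let $U$ be a ground set of size $n$, let $f:2^U\to\mathbb{R}_{\geq0}$ be given by a value oracle, and call $\Delta f(A,x)=f(A\cup\{x\})-f(A)$ the \emph{gain} of $x$ over $A$. We say that $f$ is \emph{submodular} if $\Delta f(A,x)\geq\Delta f(B,x)$ whenever $A\subseteq B$ and $x\notin B$, and \emph{monotone} if no gain is negative.

Submodular cover asks for a cheap set whose value reaches a threshold $\tau$. When $U$ is divided into nonempty groups $U_1,\dots,U_N$, one may also require that no group take more than its share of the budget. Chen, Chen and Crawford~\cite{CCC} introduced this problem, SCP. Their main result for general submodular $f$ is an algorithm that reaches value $(1/e-2\epsilon)\tau$ with at most $2(1+\alpha)/\epsilon$ times the optimal budget. It follows from their Theorem~2.4, on the dual maximization problem, and their converting Theorem~2.3.

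Their algorithm enforces the quotas throughout its run, by visiting the groups in a fixed order in each of $2/\epsilon$ blocks. This shapes the proof. One step sees only the part of the optimum that lies in one group, so gains must be carried to the end of the block and summed there. The harm done by nonmonotonicity is bounded separately, by estimating the probability that each element has been selected and applying a sampling lemma~\cite[Lemma~2.2]{BFNS14}.

In this work, each step instead draws a group and a rank at random, and takes the element of that rank in that group, whether or not the group is full. One step now sees the whole optimum, and two one-line inequalities give the ratio $1/e$. We then keep only the last $b$ selections made with each pair of group and rank. The gain of a selection is determined by the draws up to that time, while its removal requires $b$ repetitions among the later draws. So every gain survives with probability at least $1-1/b!$, however adaptively the elements were chosen. Our contributions are the following.

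\begin{enumerate}
\item In Section~\ref{sec:nonmono}, we prove the nonmonotone guarantee of~\cite{CCC} in full, with this algorithm in place of theirs. The factor $2/\epsilon$ drops to the least $b$ with $b!\geq1/\epsilon$. For $\epsilon=0.05$, it drops from $40$ to $4$. The query bound for maximization improves by a factor of $1/\epsilon$.
\item In Sections~\ref{sec:knapsack} and~\ref{sec:fair}, we derive the two monotone theorems of~\cite{CCC}, for knapsack and fairness constraints, from one inequality. Here the algorithms and the underlying idea are the known ones, and only the derivation is shorter.
\end{enumerate}

\subsection{Related Work}

Partition constraints are matroid constraints, so several other results give a value of $1/e-\epsilon$ or more for the maximization problem. Table~\ref{tab} lists the closest ones and the tools they use. Feldman and Kuhnle~\cite{FK} obtain the better value $1/2-\epsilon$. They build disjoint greedy solutions and complete each one with Double Greedy~\cite{BFNS15}, using a refined form of its guarantee. Measured continuous greedy~\cite{FNS} does not violate the constraint at all. Neither does the Poisson process of Kulik et al.~\cite{KOSS}, which extends~\cite{GKSS}. On a partition matroid with unit capacities, that process also draws a random group and lets a new element displace an old one. It measures gains by the multilinear extension at a time-scaled copy of the current solution. We do not improve on the approximation ratios of these works. Our aim is a more elementary proof.

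\begin{table}[t]
\centering
\small
\begin{tabular}{llp{7.6cm}}
\toprule
Proof & (Value, violation) & Tools beyond submodularity and a recurrence\\
\midrule
\cite[Theorem 2.4]{CCC} & $(1/e-\epsilon,\ 2/\epsilon)$ & Blocks, inclusion probabilities, sampling lemma\\
\cite[Theorem 5.22]{FK} & $(1/2-\epsilon,\ O(1/\epsilon))$ & Disjoint greedy solutions, Double Greedy\\
\cite{FNS} & $(1/e-\epsilon,\ 1)$ & Multilinear extension, rounding\\
\cite{KOSS} & $(1/e-\epsilon,\ 1)$ & Poisson process, multilinear extension, inclusion probabilities, sampling lemma\\
Theorem~\ref{thm:smp} & $\bigl(1/e-\epsilon,\ O(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)})\bigr)$ & A union bound\\
\bottomrule
\end{tabular}
\caption{Proofs for nonmonotone maximization under a partition constraint.}
\label{tab}
\end{table}

Our starting point is the Random Greedy algorithm of Buchbinder et al.~\cite{BFNS14}. For $N=1$, our process before trimming is their algorithm, and the recurrence in Lemma~\ref{lem:grow} is theirs. Their matroid algorithms also select a random element of an independent set of maximum weight, but they maintain feasibility and have guarantees below $1/e$. The one-step estimate~\eqref{eq:damage} is a standard substitute for their sampling lemma.

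Keeping the newest elements of an oversized set is a device from streaming algorithms~\cite{Kuhnle,CK}. So is valuing a subset by the gains recorded at insertion~\cite{ChK,CGQ}. In~\cite{Kuhnle,CK}, a rising threshold forces the value into the newest elements. Here no threshold is needed, because the future draws are independent of the recorded gains. We have not found this combination, Lemma~\ref{lem:trim}, in earlier work.

The conversion from maximization to cover goes back to Iyer and Bilmes~\cite{IB}, and to Chen and Crawford~\cite{CC} for randomized algorithms. Our use of Markov's inequality follows~\cite{CCC}. The monotone results iterate the $1/2$-approximation argument of Fisher, Nemhauser and Wolsey~\cite{FNW}. For matroids, the resulting guarantee is also in~\cite[Theorem~4.35]{FK}.

\section{Algorithms and Theoretical Analyses}

We treat the nonmonotone problem first and then its two monotone variants. Throughout, $O$ is an optimal solution of the maximization problem at hand, and $v_{OPT}$ is the optimal budget of the cover problem. Cover instances are assumed feasible, with $f(\emptyset)<\tau$. Adding the elements of $X$ to $A$ one at a time shows that
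\begin{equation}\label{eq:sub}
\sum_{x\in X}\Delta f(A,x)\ \geq\ f(A\cup X)-f(A)\qquad\text{for all }A,X\subseteq U.
\end{equation}

\subsection{Non-Monotone Submodular Cover with Partition Constraints}
\label{sec:nonmono}

Fix shares $p_1,\dots,p_N\geq0$ with sum $1$. A set $S$ is \emph{feasible for budget $v$} if $|S\cap U_j|\leq p_jv$ for all $j$. SCP asks for the least budget that admits a feasible set with $f(S)\geq\tau$. Its dual, SMP, asks for a feasible set of largest value when the budget $v$ is given. In SMP, only the integer \emph{capacities}
\[
k_j=\min\{\lfloor p_jv\rfloor,|U_j|\}
\]
matter. We write $k=\sum_jk_j\leq v$. If $k=0$, the answer is the empty set. We order the two ratios as in~\cite{CCC}.

\begin{definition}
A randomized $(\gamma,\beta)$-approximation for SMP returns a set $S$ that is always feasible for budget $\beta v$ and has $\E f(S)\geq\gamma f(O)$. A $(\beta,\gamma)$-approximation for SCP returns a budget $v_S\leq\beta v_{OPT}$ and a set $S$, feasible for $v_S$, with $f(S)\geq\gamma\tau$.
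\end{definition}

We begin with the conversion. Given a randomized $(\gamma,\beta)$-approximation for SMP and a slack $\eta$, try the budgets $g=1,(1+\alpha),(1+\alpha)^2,\dots$ in turn. For each $g$, compute its capacities and run the algorithm $R$ times independently on them, that is, with budget $k$ and shares $k_j/k$. Return the first output with $f(S)\geq(\gamma-\eta)\tau$, together with $v_S=\beta g$.

\begin{theorem}[{cf.\ \cite[Theorem 2.3]{CCC}}]\label{thm:convert}
Let $\alpha>0$, $\delta\in(0,1)$, $\beta\geq1$ and $0<\eta\leq\gamma<\beta$, and put
$R=\bigl\lceil\ln(1/\delta)/\ln\frac{\beta-\gamma+\eta}{\beta-\gamma}\bigr\rceil$.
With probability at least $1-\delta$, this procedure is a $((1+\alpha)\beta,\gamma-\eta)$-approximation for SCP and tries at most $1+\lceil\log_{1+\alpha}v_{OPT}\rceil$ budgets.
\end{theorem}

Our algorithm for SMP is \trim{} (Algorithm~\ref{alg}). A \emph{slot} is a pair $(j,r)$ with $1\leq r\leq k_j$, so there are $k$ slots. All gains are measured against a set $A$ that ignores the quotas, and the output is a subset $S$ of $A$. Ties are broken by a fixed order on $U$. Members of $A$ stay in the ranking, with gain zero.

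\begin{algorithm}[ht]
\caption{\trim}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} capacities $k_1,\dots,k_N$ and an integer $b\geq1$
\State Draw slots $s_1,\dots,s_k$ independently and uniformly; set $A\gets\emptyset$ and $S\gets\emptyset$
\For{$t=1$ \textbf{to} $k$}
  \State $x\gets$ the element of $U_j$ with the $r$-th largest gain over $A$, where $(j,r)=s_t$
  \If{$\Delta f(A,x)>0$}
    \State add $x$ to $A$
    \State add $x$ to $S$ as well, unless $s_t$ occurs at least $b$ times among $s_{t+1},\dots,s_k$
  \EndIf
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:smp}
For every nonnegative submodular $f$ and every integer $b\geq1$, \trim{} makes $O(nk)$ queries and returns a set $S$ with
\[
|S\cap U_j|\leq bk_j\ \text{ for all }j,\qquad\qquad \E f(S)\geq\Bigl(1-\frac1{b!}\Bigr)\frac{f(O)}{e}.
\]
\end{theorem}

For $\epsilon\in(0,1/e)$, let $b_\epsilon$ be the least positive integer with $b_\epsilon!\geq1/\epsilon$. Then $b_\epsilon\leq\lceil1/\epsilon\rceil\leq2/\epsilon$, and $b_\epsilon=O(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ as $\epsilon\to0$. Thus Theorem~\ref{thm:smp} contains the guarantee of \cite[Theorem~2.4]{CCC}, which is the ratio $(1/e-\epsilon,2/\epsilon)$ in $O(nv/\epsilon)$ queries. Converting gives the main theorem.

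\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1/e)$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. There is an algorithm that, with probability at least $1-\delta$, is a $((1+\alpha)b_\epsilon,\ 1/e-\epsilon)$-approximation for nonmonotone SCP and makes
\[
O\Bigl(\frac{n\,v_{OPT}\,b_\epsilon\ln(1/\delta)}{\alpha\epsilon}\Bigr)
\]
queries.
\end{theorem}

In comparison, \cite{CCC} obtains the ratio $(2(1+\alpha)/\epsilon,\ 1/e-2\epsilon)$ with $O(n\,v_{OPT}\log_{1+\alpha}(v_{OPT})\ln(1/\delta)/\epsilon^3)$ queries.\footnote{The statements in~\cite{CCC} write $|OPT|$ in these bounds. The guesses there range over budgets, and the proof gives $v_{OPT}$, so we read them that way.} The three theorems are proved in Appendix~\ref{app:nonmono}.

\subsection{Monotone Submodular Cover with Knapsack Partition Constraints}
\label{sec:knapsack}

From now on $f$ is monotone, $\epsilon\in(0,1)$, and $\phi=\lceil\log_2(1/\epsilon)\rceil$. This is the number of blocks in~\cite{CCC}, where the rounding is left implicit. Given additive costs $c\geq0$, replace the feasibility condition by $c(S\cap U_j)\leq p_jv$. The resulting cover and maximization problems are called SCKP and SMKP.

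We use the algorithm \texttt{greedy-knapsack-bi} of~\cite{CCC}. Delete from each $U_j$ the elements that cost more than $p_jv$, and let $S$ start as the set of elements of cost zero. Then run $\phi$ blocks. A block visits each group $U_j$ once. The visit repeatedly adds the element of $U_j\setminus S$ with the largest gain per unit cost, until it has spent at least $p_jv$ or the group is exhausted.

\begin{theorem}[{\cite[Theorem 2.5]{CCC}}]\label{thm:knapsack}
This algorithm makes $O(n^2)$ queries. Its output has $f(S)\geq(1-\epsilon)f(O)$ and $c(S\cap U_j)\leq2\phi p_jv$ for all $j$.
\end{theorem}

\begin{corollary}[{cf.\ \cite[Corollary 2.6]{CCC}}]\label{cor:knapsack}
Let $\alpha\in(0,1]$, let all costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, and put $L=1+\lceil\log_{1+\alpha}(nc_{\max}/c_{\min})\rceil$. Then SCKP has a deterministic $(2(1+\alpha)\phi,1-\epsilon)$-approximation that makes $O(n^2L)$ queries.
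\end{corollary}

The proofs are in Appendix~\ref{app:knapsack}.

\subsection{Submodular Cover with Fairness Constraint}
\label{sec:fair}

For integers $0\leq l_j\leq u_j$ and $\kappa\geq\sum_jl_j$, let
\[
\mathcal{M}_{fair}=\Bigl\{B\subseteq U:\ |B\cap U_j|\leq u_j\text{ for all }j,\ \ \sum_j\max\{|B\cap U_j|,l_j\}\leq\kappa\Bigr\}.
\]
These sets are the independent sets of a matroid~\cite{Halabi}. The problem SMF is to maximize $f$ over them. The algorithm \texttt{Block-Fair-Bi} of~\cite{CCC} starts from $S=\emptyset$ and runs $\phi$ blocks. A block starts from $B=\emptyset$. As long as some $x\notin B$ has $B\cup\{x\}\in\mathcal{M}_{fair}$, it takes such an $x$ of largest gain over $S$ and adds it to both $B$ and $S$.

\begin{theorem}[{\cite[Theorem 2.8]{CCC}}]\label{thm:fair}
This algorithm makes $O(n\kappa\phi)$ queries. Its output has $f(S)\geq(1-\epsilon)f(O)$, $|S\cap U_j|\leq\phi u_j$ for all $j$, and $\sum_j\max\{|S\cap U_j|,\phi l_j\}\leq\phi\kappa$.
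\end{theorem}

The proof is in Appendix~\ref{app:fair}. To pass from this theorem to fair cover, \cite{CCC} invokes the conversion of~\cite{CXZC}. We leave that step unchanged.

\appendix

\section{Appendix for Section~\ref{sec:nonmono}}
\label{app:nonmono}

\subsection{Proof of Theorem~\ref{thm:convert}}

A solution of SCP is nonempty and the shares sum to $1$, so $v_{OPT}\geq1$. The first guess $g\geq v_{OPT}$ therefore has $g\leq(1+\alpha)v_{OPT}$. The optimal value $F$ of SMP for this guess is at least $\tau$. It suffices to show that one of its $R$ runs succeeds with probability at least $1-\delta$.

Each output has $|S\cap U_j|\leq\beta k_j$. Suppose that $\beta$ is an integer, which is the only case Theorem~\ref{thm:main} needs. Then $S$ splits into $\beta$ feasible sets. A nonnegative submodular function is subadditive, so $f(S)\leq\beta F$. Markov's inequality for $\beta F-f(S)$ gives
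\[
\Pr\bigl[f(S)<(\gamma-\eta)\tau\bigr]\leq\Pr\bigl[\beta F-f(S)>(\beta-\gamma+\eta)F\bigr]\leq\frac{\beta-\gamma}{\beta-\gamma+\eta}.
\]
Hence all $R$ runs fail with probability at most $\delta$.

The bound $f(S)\leq\beta F$ also holds for real $\beta\geq1$. Order $S$, and weight each element by its gain over its predecessors. Form $T$ by taking the $k_j$ heaviest elements of positive weight in each $S\cap U_j$, or all of them if there are fewer. Then $T$ is feasible and holds at least a $1/\beta$ fraction of the positive weight. By submodularity, $F\geq f(T)\geq f(\emptyset)+(f(S)-f(\emptyset))/\beta\geq f(S)/\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:smp}}

Let $A_t$ and $S_t$ be the sets $A$ and $S$ after step $t$. Note that $A_t$ depends only on $s_1,\dots,s_t$.

\begin{lemma}\label{lem:grow}
$\E f(A_k)\geq f(O)/e$.
\end{lemma}

\begin{proof}
Condition on $s_1,\dots,s_{t-1}$ and write $A=A_{t-1}$. Let $M$ consist of the elements of positive gain among the top $k_j$ of each group $U_j$. Step $t$ adds each element of $M$ with probability $1/k$, and otherwise adds nothing. No feasible set has a larger sum of gains than $M$. By~\eqref{eq:sub} and $f\geq0$,
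\begin{align}
\E[f(A_t)-f(A)]&=\frac1k\sum_{x\in M}\Delta f(A,x)\geq\frac1k\sum_{x\in O}\Delta f(A,x)\geq\frac{f(A\cup O)-f(A)}{k},\label{eq:gain}\\
\E[f(A_t\cup O)-f(A\cup O)]&=\frac1k\sum_{x\in M}\Delta f(A\cup O,x)\geq-\frac{f(A\cup O)}{k}.\label{eq:damage}
\end{align}
Remove the conditioning and put $q=1-1/k$, with $0^0=1$. Iterating~\eqref{eq:damage} gives $\E f(A_t\cup O)\geq q^tf(O)$. Then~\eqref{eq:gain} gives
\[
\E f(A_t)\geq q\,\E f(A_{t-1})+\tfrac1kq^{t-1}f(O),
\]
so $\E f(A_t)\geq\frac tkq^{t-1}f(O)$ for $t\geq1$ by induction. Take $t=k$ and use $q^{k-1}\geq1/e$.
\end{proof}

\begin{lemma}\label{lem:trim}
$\E f(S_k)\geq(1-1/b!)\,\E f(A_k)$.
\end{lemma}

\begin{proof}
Let $w_t=f(A_t)-f(A_{t-1})\geq0$. Let $I_t=0$ if $s_t$ occurs at least $b$ times after step $t$, and $I_t=1$ otherwise. Since $S_{t-1}\subseteq A_{t-1}$, submodularity gives
\[
f(S_t)-f(S_{t-1})\geq I_tw_t
\]
in every outcome. Conditioning on $s_1,\dots,s_t$ fixes $w_t$ and leaves the later draws independent and uniform. By a union bound over sets of $b$ later steps,
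\[
\Pr[I_t=0\mid s_1,\dots,s_t]\leq\binom{k-t}{b}k^{-b}\leq\frac1{b!}.
\]
Thus $\E[I_tw_t]\geq(1-1/b!)\,\E w_t$. Sum over $t$ and use $f(\emptyset)\geq0$.
\end{proof}

The two lemmas give the bound on $\E f(S)$. Only the last $b$ occurrences of a slot can add to $S$, and $U_j$ has $k_j$ slots, so $|S\cap U_j|\leq bk_j$. Each of the $k$ steps makes at most $n+1$ queries. This proves Theorem~\ref{thm:smp}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

With $b=b_\epsilon$, \trim{} is a $(\gamma,b_\epsilon)$-approximation for $\gamma=1/e-\epsilon/2$. Apply Theorem~\ref{thm:convert} with $\eta=\epsilon/2$. This gives the stated ratio, with $R=O(b_\epsilon\ln(1/\delta)/\epsilon)$. A guess $g$ costs $O(ngR)$ queries, and the guesses up to $(1+\alpha)v_{OPT}$ sum to $O(v_{OPT}/\alpha)$. \qed

\section{Appendix for Section~\ref{sec:knapsack}}
\label{app:knapsack}

For both monotone theorems, we show that a block which turns $S$ into $S'$ satisfies
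\begin{equation}\label{eq:block}
f(S')-f(S)\ \geq\ \sum_{o\in O}\Delta f(S',o).
\end{equation}
By~\eqref{eq:sub} and monotonicity, the right side is at least $f(O)-f(S')$. Hence $f(O)-f(S')\leq\frac12(f(O)-f(S))$, and after $\phi$ blocks the gap to $f(O)$ is at most $\epsilon f(O)$.

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
No element of $O$ is deleted. Fix a block. Let $\rho_j$ be the largest value of $\Delta f(S',x)/c(x)$ over $x\in U_j\setminus S'$, or $0$ if this set is empty. By the greedy rule and submodularity, each element added in the visit to $U_j$ gains at least $\rho_j$ per unit cost. If $\rho_j>0$, the group was not exhausted, so the visit spent at least $p_jv$. In either case the visit gains at least
\[
\rho_jp_jv\ \geq\ \rho_j\,c(O\cap U_j)\ \geq\sum_{o\in O\cap U_j}\Delta f(S',o).
\]
Summing over $j$ gives~\eqref{eq:block}. A visit overshoots $p_jv$ by at most one element, so it spends at most $2p_jv$. There are at most $n$ additions in all, and each takes $O(n)$ queries.
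\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:knapsack}]
Some group $j$ with $p_j>0$ is tight at the optimum, so $p_jv_{OPT}\in[c_{\min},nc_{\max}]$. Hence one of the guesses $c_{\min}(1+\alpha)^i/p_j$, for $0\leq i<L$ and $p_j>0$, lies in $[v_{OPT},(1+\alpha)v_{OPT}]$. Call a guess successful if the algorithm, run with that budget, reaches $(1-\epsilon)\tau$. By Theorem~\ref{thm:knapsack}, every guess of at least $v_{OPT}$ is successful. Binary search in the sorted list finds a successful guess $g$ that is first in the list or directly follows a failure. Then $g\leq(1+\alpha)v_{OPT}$, and we return its output with $v_S=2\phi g$. The search uses $O(1+\log(NL))=O(L)$ runs, since $L\geq\log_2n\geq\log_2N$.
\end{proof}

\section{Appendix for Section~\ref{sec:fair}}
\label{app:fair}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Suppose that a block selects $x_1,\dots,x_h$ and ends with the set $S'$. These elements form a base, so $|O|\leq h\leq\kappa$. List $O$ as $o_1,o_2,\dots$ in nonincreasing order of $\Delta f(S',\cdot)$. For $i\leq|O|$, the augmentation property gives an element of $\{o_1,\dots,o_i\}$ that extends $\{x_1,\dots,x_{i-1}\}$ to a larger independent set. That element was a candidate when $x_i$ was chosen, and gains only decrease as $S$ grows. So $x_i$ gained at least $\Delta f(S',o_i)$. The remaining gains are nonnegative, and~\eqref{eq:block} follows.

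Let $B_1,\dots,B_\phi\in\mathcal{M}_{fair}$ be the sets built by the blocks. The output is their union, so
\[
|S\cap U_j|\leq\sum_i|B_i\cap U_j|\leq\phi u_j,\qquad
\sum_j\max\{|S\cap U_j|,\phi l_j\}\leq\sum_i\sum_j\max\{|B_i\cap U_j|,l_j\}\leq\phi\kappa.
\]
There are at most $\kappa\phi$ selections, and each takes $O(n)$ queries.
\end{proof}

\end{document}
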